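# Optimal Rates of Multi-Step Heavy-Ball Methods: Three Momentum Terms Are Necessary and Sufficient for Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Polyak's heavy ball is optimal on quadratics, yet no constant tuning accelerates it on all smooth strongly convex functions. We determine what is gained by combining the last $m$ displacements instead of one, while still using only the gradient at the current iterate. For condition number $\kappa$, the best worst-case rate with $m=1$ is known to be $1-(8+o(1))/\kappa$. We prove that it is $1-((128/27)^{1/5}+o(1))\kappa^{-3/5}$ for $m=2$, and $1-\Theta(\kappa^{-1/2})$ for every $m\ge3$. In the latter case, the leading constant falls short of the information-theoretic optimum by $3^{-m+O(\log m)}$. Our starting point is the Generalized Heavy-Ball Momentum (GHBM) of Zaccone et al., proposed for federated learning. We show that GHBM accelerates exactly when its window has length at least three. In that case it also attains a last-iterate rate $O(1/t^2)$ on smooth convex functions.

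## 1 Introduction

The heavy-ball method (Polyak, 1964) adds a multiple of the previous displacement to a gradient step. On quadratics, this reduces the dependence of the iteration count on the condition number from $\kappa$ to $\sqrt\kappa$. On general smooth strongly convex functions the gain disappears: every tuning is either slow on a quadratic or fails to converge on some other function (Goujaud et al., 2023). The standard accelerated methods avoid this by evaluating the gradient at an extrapolated point or, equivalently, by reusing the previous gradient.

Another option is to keep the plain gradient step and remember more displacements. Multi-step schemes go back to Polyak, who suggested that they may be faster without establishing a rate (see the account in Iyiola et al., 2024). Quadratics cannot reveal such a gain, because one momentum term is already asymptotically optimal there. This leaves the following problem.

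*What is the best worst-case rate of a heavy-ball method with $m$ momentum terms, and how many terms does acceleration require?*

Our approach comes from federated learning. Zaccone et al. (2025) replace the last displacement by the average of the last $\tau$, which telescopes to $(x_t-x_{t-\tau})/\tau$. They use this to average over clients, and they treat the resulting lag as a source of error. We use the lag itself. A moving average of the iterates follows a classical heavy-ball recursion, and the gradient is evaluated *ahead* of that average. Averaging can therefore do the work of extrapolation.

**Contributions.**

- We prove that two momentum terms have optimal rate $1-(c_\star+o(1))\kappa^{-3/5}$, where $c_\star=(128/27)^{1/5}\approx1.365$. The lower bound covers all real tunings.
- We prove that three terms give full acceleration, and that $m$ terms miss the optimal first-order constant by $3^{-m+O(\log m)}$.
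- We show that GHBM accelerates if and only if $\tau\ge3$. For these windows, it also reaches $O(1/t^2)$ without strong convexity.

## 2 Related works

**Limits of Classical Momentum.** Lessard et al. (2016) found a cycle for Polyak's tuning. Goujaud et al. (2023) excluded acceleration for every tuning, using cycles on the roots of unity. Hernanz (2026) identified the optimal rate $1-(8+o(1))/\kappa$. Without strong convexity, Ma and Zhang (2026) proved a last-iterate lower bound $\Omega(T^{-(1+\sqrt5)/2}/\log T)$ for all predetermined nonnegative steps and momenta in $[0,1)$.

**Optimal Methods.** Nesterov (1983) introduced acceleration on general convex functions. The triple momentum method (TMM) of Van Scoy et al. (2018) has rate $1-\kappa^{-1/2}$, which is optimal among deterministic first-order methods (Drori and Taylor, 2022). Both methods extrapolate.

**Longer Memory.** Liang et al. (2016) and Iyiola et al. (2024) prove convergence of multi-step inertial splitting methods. Zaccone et al. (2025) analyze GHBM for non-convex federated problems. These works do not determine optimal rates as a function of the memory.

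**Frequency-Domain Analysis.** Our upper bounds use the weighted off-by-one inequality of Lessard et al. (2016). Kharitenko and Scherer (2022) proved dimension-free exactness of the more general multiplier test.

The closest work is by Pasechnyuk-Vilensky and Takáč (2026a,b). They characterize the rate of any stationary linear method through mixtures of spirals and dual certificates, and they realize spirals from rest by adding a coordinate. They also establish a half-step threshold for the lead of the gradient query, including for general finite memory. Our Lemmas 4.3 and 4.4 and our separation argument are versions of their tools, proved here for completeness. Section 4.3 compares the conclusions.

## 3 Method

### 3.1 Setup

The heavy-ball method with $m$ momentum terms is

$$x_{t+1}=x_t-\eta\nabla f(x_t)+\sum_{k=1}^m\beta_k(x_{t+1-k}-x_{t-k}),\qquad x_t=x_0\ \text{ for }t\le0. \tag{1}$$

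A *tuning* is any real vector $(\eta,\beta_1,\dots,\beta_m)$. GHBM with window $\tau$ is the case $m=\tau$, $\beta_k=\beta/\tau$:

$$x_{t+1}=x_t-\eta\nabla f(x_t)+\frac\beta\tau(x_t-x_{t-\tau}). \tag{2}$$

Let $\mathcal F_{\mu,L}$ be the class of $L$-smooth, $\mu$-strongly convex functions in all finite dimensions. Write $x_\star$ for a minimizer, $\ell=L-\mu$ and $\kappa=L/\mu$. The worst-case rate of a tuning is

$$\rho_{\rm wc}=\limsup_{T\to\infty}\Big(\sup_{f\in\mathcal F_{\mu,L},\ x_0\ne x_\star}\frac{\|x_T-x_\star\|}{\|x_0-x_\star\|}\Big)^{1/T}.$$

Its infimum over all tunings is denoted by $\rho_m(\kappa)$.

We use $w$ both as a complex variable and as the delay operator, $(wx)_t=x_{t-1}$. The characteristic polynomial at curvature $\lambda$ is

$$\chi_\lambda(w)=(1-w)\Big(1-\sum_{k=1}^m\beta_kw^k\Big)+\eta\lambda w=\prod_{i=1}^{m+1}(1-z_iw).$$

We call the $z_i$ its *modes*. Every real polynomial of degree at most $m+1$ with constant term $1$ equals $\chi_\mu$ for exactly one tuning, which has $\eta=\chi_\mu(1)/\mu$. We specify tunings by a target rate $\rho\in(0,1)$ and a real polynomial $N$ of degree at most $m$ with $N(0)=1$:

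$$\chi_\mu(w/\rho)=(1-w)N(w),\qquad\text{so that}\qquad\eta\mu=(1-\rho)N(\rho). \tag{3}$$

### 3.2 Replacing Extrapolation with Averaging

Suppose that $\chi_0(w)=(1-w)(1-bw)A(w)$. The average $\bar x=A(w)x/A(1)$ then satisfies

$$\bar x_{t+1}=\bar x_t+b(\bar x_t-\bar x_{t-1})-\frac{\eta}{A(1)}\nabla f(x_t).$$

At constant velocity, $x_t$ is ahead of $\bar x_t$ by $A'(1)/A(1)$ steps. We call this number the *lead*.

A *filter* is a real polynomial $A$ with $A(0)=1$ and no zero in the closed unit disc. For $y>0$ define

$$E=\frac{A(1)}{A},\qquad D=\frac{E-1}{1-w},\qquad\Psi=1-w+y\big(wD-\tfrac12\big). \tag{4}$$

These functions are analytic on the closed disc. The pair $(A,y)$ is *admissible* if $\operatorname{Re}\Psi>0$ on the unit circle. The number $y$ plays the role of the effective step $\eta L/A(1)$. Since $D(1)$ is the lead, admissibility requires a lead above $1/2$.

### 3.3 The GHBM Filter

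Let $S(w)=\frac1\tau\sum_{k=1}^\tau w^k$. At $\beta=1$, GHBM has $\chi_0=(1-w)(1-S)=(1-w)^2A_\tau$, where

$$A_\tau(w)=\sum_{k=0}^{\tau-1}\Big(1-\frac k\tau\Big)w^k,\qquad A_\tau(1)=\frac{\tau+1}2,\qquad\frac{A_\tau'(1)}{A_\tau(1)}=\frac{\tau-1}3.$$

As in TMM, we place two modes of $\chi_\mu$ at $\rho$ and $\rho^2$. Solving $z-1+\frac\beta\tau(z^{-\tau}-1)+\eta\mu=0$ at these two values of $z$ gives

$$\beta=\frac{\tau\rho^{2\tau+1}(1-\rho)}{1-\rho^\tau},\qquad\eta=\frac{(1-\rho)(1-\rho^{\tau+1})}\mu. \tag{5}$$

**Discussion on the Memory.** The lead of GHBM first exceeds $1/2$ at $\tau=3$. With two arbitrary momentum terms, the filter is $1+aw$ and its lead is $a/(1+a)<1/2$. The lead approaches $1/2$ as $a\to1$, but a mode then approaches $-1$ and forces the step size to vanish. The balance between these effects produces the exponent $3/5$.

## 4 Theoretical Discussion

Table 1 summarizes the results. All proofs are in Appendix A.

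**Table 1: Optimal rates as $\kappa\to\infty$.**

| Class | Best value of $1-\rho_{\rm wc}$ | Source |
|---|---|---|
| Gradient descent | $(2+o(1))\kappa^{-1}$ | classical |
| One momentum term | $(8+o(1))\kappa^{-1}$ | Hernanz (2026) |
| GHBM, $\tau=2$ | $\Theta(\kappa^{-1})$ | **Theorem 4.6** |
| GHBM, fixed $\tau\ge3$ | $\Theta(\kappa^{-1/2})$ | **Theorems 4.6, 4.8** |
| Two momentum terms | $(c_\star+o(1))\kappa^{-3/5}$ | **Theorem 4.7** |
| $m\ge3$ momentum terms | $(1-3^{-m+O(\log m)})\kappa^{-1/2}$ | **Theorem 4.8** |
| All deterministic first-order methods | $\kappa^{-1/2}$ | Van Scoy et al. (2018); Drori and Taylor (2022) |

### 4.1 Assumptions

**Assumption 4.1.** The objective belongs to $\mathcal F_{\mu,L}$ with $0<\mu<L$, and gradients are exact.

Only Theorem 4.9 takes $\mu=0$. All upper and lower bounds use the initialization from rest in (1).

### 4.2 Certificates and Obstructions

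**Bounding the Rate from Above.** The first lemma supplies admissible filters. The second converts positivity on the circle into a global guarantee. We write $\|F\|_1$ for the sum of the absolute Taylor coefficients of $F$.

**Lemma 4.2 (Admissible filters).** The following pairs are admissible:

- (a) $(A_\tau,\,2/(\tau+1))$, for every $\tau\ge3$;
- (b) $(A_3,\,1)$;
- (c) $\big(\sum_{k=0}^{m-1}(aw)^k,\ 2/(1+2\xi)\big)$ for all large $m$, where $\xi=3m3^{-m}$ and $a=\frac{1+2\xi}{3+2\xi}$.

**Lemma 4.3 (Certificate).** Suppose that (3) holds and $N$ has no zero in the closed unit disc. Put $\bar\eta=\eta\ell/\rho$, $\gamma=\bar\eta(1-\rho)/N(1)$ and

$$H(w)=(1-\rho w)\Big(1+\frac{\bar\eta w}{(1-w)N(w)}\Big).$$

If $\operatorname{Re}H(w)\ge0$ for $|w|=1$, $w\ne1$, then for all $t\ge0$,

$$\|x_t-x_\star\|\le\eta L\sqrt{2/\gamma}\,\|1/N\|_1\,\rho^t\|x_0-x_\star\|.$$

**Bounding the Rate from Below.** A fast method cannot admit slowly decaying spirals. For two momentum terms, this already forces the tuning to degenerate.

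**Lemma 4.4 (Obstruction).** Suppose that $\rho_{\rm wc}<R\le1$, and put $G(w)=\chi_L(w/R)/\chi_\mu(w/R)$. For a probability measure $\nu$ on the unit circle, let $\Gamma_k=-\int\operatorname{Re}[w^kG(w)]\,d\nu$. There are no $\nu$ and $\alpha,\alpha'\ge0$ such that

$$\alpha+\alpha'\le\Gamma_0,\qquad\Gamma_k\le\alpha R^{-k}+\alpha'R^k\quad\text{for all }k\in\mathbb Z\setminus\{0\}. \tag{6}$$

**Lemma 4.5 (Degeneracy of two terms).** Let $m=2$, and consider a sequence of tunings with $\kappa\to\infty$ and $\kappa(1-\rho_{\rm wc})\to\infty$. Put $a=\beta_2$ and $d=1-\beta_1-\beta_2$. Then $a\to1$ from below, and eventually

$$|d|\le\frac{4\eta\mu}{1-\rho_{\rm wc}}=o(\eta L),\qquad0<\eta L\le(4+o(1))(1-a).$$

### 4.3 Convergence Guarantees

**Theorem 4.6 (Threshold for GHBM).** For $\tau\in\{1,2\}$, the best worst-case rate of (2) is $1-\Theta(1/\kappa)$. For fixed $\tau\ge3$ and all large $\kappa$, the tuning (5) with $\rho=1-1/\sqrt{(\tau+1)\kappa}$ satisfies

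$$\|x_t-x_\star\|\le C\sqrt\kappa\,\rho^t\|x_0-x_\star\|\qquad\text{for all }t\ge0, \tag{7}$$

where $C$ depends only on $\tau$. For $\tau=3$, one may also take $\rho=1-1/\sqrt{2\kappa}$.

**Theorem 4.7 (Two momentum terms).**

$$\lim_{\kappa\to\infty}\kappa^{3/5}\big(1-\rho_2(\kappa)\big)=c_\star=\Big(\frac{128}{27}\Big)^{1/5}.$$

For each $c\in(0,c_\star)$ and all large $\kappa$, an explicit tuning satisfies (7) with $\rho=1-c\kappa^{-3/5}$ and $C$ depending only on $c$.

**Theorem 4.8 (Three or more momentum terms).** There are absolute constants $C_1,C_2>0$ such that, for every $m\ge3$,

$$\max\Big\{\frac1{\sqrt2},\,1-\frac{C_1m}{3^m}\Big\}\le\liminf_{\kappa\to\infty}\sqrt\kappa\,(1-\rho_m)\le\limsup_{\kappa\to\infty}\sqrt\kappa\,(1-\rho_m)\le1-\frac{C_2}{m3^m}.$$

**Theorem 4.9 (Smooth convex functions).** For every $\tau\ge3$ there are constants $t_0$ and $C$, depending only on $\tau$, with the following property. Let $f$ be convex and $L$-smooth, with a minimizer $x_\star$. Run (2) with

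$$\eta=\frac1L,\qquad\beta=1-\frac{3(\tau+1)}{2(t+t_0)}\quad\text{at iteration }t.$$

Then $f(x_t)-f(x_\star)\le CL\|x_0-x_\star\|^2/(t+1)^2$ for all $t\ge0$.

**Comparison with Classical Momentum.** Replacing $x_t-x_{t-1}$ by $(x_t-x_{t-3})/3$ removes both the barrier of Goujaud et al. (2023) and that of Ma and Zhang (2026). The constant $1/\sqrt2$ also exceeds the exact constant $2/3$ of Nesterov's standard tuning (see Pasechnyuk-Vilensky and Takáč, 2026b).

**Comparison with the Half-Step Rule.** Once the lead $(\tau-1)/3$ is computed, the threshold in Theorem 4.6 is the one indicated by the rule of Pasechnyuk-Vilensky and Takáč (2026b). Theorems 4.7–4.9 go further and are, to our knowledge, new.

- The optimum in Theorem 4.7 has a vanishing step size and a third mode tending to $-1$. It lies outside their accelerated scaling.
- Their trace identity singles out TMM's limiting transfer function under the lag-one certificate. Theorem 4.8 quantifies the cost of approximating it with $m$ displacements, with a lower bound for all tunings.
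- Theorem 4.9 concerns time-varying parameters and $\mu=0$.

## 5 Conclusions

The optimal condition-number exponent of the multi-step heavy ball is $1$ for one momentum term, $3/5$ for two, and $1/2$ for three or more. The uniform average of GHBM reaches the exponent $1/2$ with the least possible memory. We have not determined the exact leading constant for an individual $m\ge3$, and our sharp lower bounds allow arbitrary dimension.

## A Proofs

### A.1 Preliminaries and Technical Lemmas

Translate so that $x_\star=0$ and $f(0)=0$. To a point $x$ with gradient $g$ and value $f$, associate

$$u=g-\mu x,\qquad p=Lx-g,\qquad q=\ell\big(f-\tfrac\mu2\|x\|^2\big)-\tfrac12\|u\|^2.$$

Recursion (1) becomes $\chi_\mu(w)x=-\eta wu$. In these variables, the interpolation theorem reads as follows.

**Lemma A.1 (Taylor et al., 2017).** Let $0\le\mu<L$. Finitely many triples $(x_i,g_i,f_i)$ are the points, gradients and values of a function in $\mathcal F_{\mu,L}$ if and only if

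$$q_i\ge q_j+\langle u_j,p_i-p_j\rangle\qquad\text{for all }i,j. \tag{8}$$

The two inequalities between a point and the minimizer are $0\le q\le\langle u,p\rangle$.

**Lemma A.2.** Let $\Phi$ have real coefficients, be analytic on the closed unit disc, and satisfy $\operatorname{Re}\Phi\ge\psi\ge0$ on the circle. For every sequence $e$ that is square-summable on $t\le T$,

$$\sum_{t\le T}\langle e_t,(\Phi e)_t\rangle\ge\psi\sum_{t\le T}\|e_t\|^2.$$

*Proof.* Setting $e_t=0$ for $t>T$ changes neither side. Now apply Parseval's identity. ∎

**Lemma A.3.** If $\rho_{\rm wc}<1$, then $\eta>0$, and for every $\lambda\in[\mu,L]$ the modes of $\chi_\lambda$ have modulus at most $\rho_{\rm wc}$.

*Proof.* We have $\eta\ne0$, since otherwise the method does not move. On $\lambda x^2/2$ with $x_0=1$,

$$\sum_{t\ge0}x_tw^t=\frac{1-\sum_k\beta_kw^k}{\chi_\lambda(w)}.$$

A common zero of numerator and denominator would satisfy $\eta\lambda w=0$, but neither vanishes at $w=0$. Hence $\limsup|x_t|^{1/t}=\max_i|z_i|$. Finally, $\eta\mu=\prod_i(1-z_i)>0$ for the modes of $\chi_\mu$. ∎

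### A.2 Proofs of Main Lemmas

**Proof of Lemma 4.2.** Write $w=e^{i\omega}$ and $c=\cos\omega$.

(a) In the closed disc, $S(w)=1$ only at $w=1$, so $A_\tau$ is a filter. We have $\Psi(1)=y(\frac{\tau-1}3-\frac12)>0$. For $w\ne1$, the identities $\operatorname{Re}\frac w{1-w}=-\frac12$ and $yA_\tau(1)=1$ give

$$\operatorname{Re}\Psi=1-c+\operatorname{Re}\frac w{1-S}=1+\operatorname{Re}\frac{wS}{1-S}.$$

Suppose that $c<1/4$. For $\tau=3$, $|S|=|1+2c|/3<1/2$. For $\tau\ge4$, $|S|\le2/(\tau|1-w|)<1/2$. The last expression is therefore positive.

Suppose that $1/4\le c<1$. It suffices to prove $\operatorname{Re}[\bar w(1-S)]\ge0$, that is, $\sum_{k=0}^{\tau-1}\cos k\omega\le\tau c$. The first three terms sum to $c(1+2c)\le3c$. Any $n$ consecutive terms sum to at most $|1+w+\dots+w^{n-1}|$. For $n=4,5,6$, this modulus is bounded respectively by

$$4c,\qquad|4c^2+2c-1|\le5c,\qquad2|4c^2-1|\le6c.$$

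Split the sum into an initial block of length $3$, $4$, $5$ or $6$, followed by blocks of length $4$.

(b) Here $D=(3+w)/(3+2w+w^2)$, and

$$\operatorname{Re}\Psi=1-c+\frac{3c}{4+8c+6c^2}.$$

This is positive for $c\ge0$. For $c=-s<0$, multiplying by the positive denominator gives

$$6s^3-2s^2-7s+4=(s-\tfrac34)^2(6s+7)+\tfrac{2s+1}{16}>0.$$

(c) The zeros of this polynomial have modulus $1/a>1$. Put $\lambda=a/(1-a)=\frac12+\xi=1/y$. From $E=\frac{1-aw}{1-a}\cdot\frac{1-a^m}{1-a^mw^m}$ we obtain

$$D=\lambda-\frac{1-aw}{1-a}\cdot\frac{a^m(1+w+\dots+w^{m-1})}{1-a^mw^m}.$$

Since $(3a)^m\to1$, we have $|D-\lambda|\le(2+o(1))m3^{-m}<\xi$ on the circle for large $m$. Thus

$$\operatorname{Re}\Psi>1-c+y(\lambda c-\tfrac12-\xi)=(1-c)(1-y\lambda)=0.\qquad∎$$

**Proof of Lemma 4.3.** Let $g_t=\nabla f(x_t)$ for $t\ge0$ and $g_t=0$ for $t<0$. Then the recursion holds at all integer times. For $t<0$, we have $u_t=-\mu x_0$ and $p_t=Lx_0$.

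Write $\hat x_t=\rho^{-t}x_t$, and define $\hat u,\hat p$ likewise. These sequences decay geometrically as $t\to-\infty$. With $s_t=\sum_{j\le t}\hat u_j$, equation (3) and $p=\ell x-u$ give

$$\hat x=-\frac\eta\rho N^{-1}ws,\qquad(1-\rho w)\hat p=-H\hat u. \tag{9}$$

The function $\Phi=H-\frac\gamma2\frac{1+w}{1-w}$ is analytic on the closed disc and has nonnegative real part on the circle. Also $\langle\hat u_t,s_t+s_{t-1}\rangle=\|s_t\|^2-\|s_{t-1}\|^2$. By Lemma A.2,

$$\Sigma_T:=\sum_{t\le T}\rho^{-2t}\langle u_t,p_t-\rho^2p_{t-1}\rangle\le-\frac\gamma2\|s_T\|^2.$$

We now bound the summands from below.

- Those with $t<0$ are nonpositive and sum to $-\rho^2\mu L\|x_0\|^2$.
- The one with $t=0$ is at least $q_0-\rho^2L\ell\|x_0\|^2$.
- For $t\ge1$, (8) gives $(1-\rho^2)\langle u_t,p_t\rangle+\rho^2\langle u_t,p_t-p_{t-1}\rangle\ge q_t-\rho^2q_{t-1}$.

The weighted $q_t$ telescope and are nonnegative. Hence $\Sigma_T\ge-\rho^2L^2\|x_0\|^2$ for every integer $T$. It follows that $\|s_T\|\le\rho L\sqrt{2/\gamma}\,\|x_0\|$, and (9) gives the claim. ∎

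**Proof of Lemma 4.4.** By Lemma A.3, $G$ has no zero or pole in the closed disc. Suppose that (6) holds, and increase $\alpha$ so that $\alpha+\alpha'=\Gamma_0$. In the real Hilbert space $L^2(\nu;\mathbb C)$, define

$$u_t=R^tw^{-t},\qquad p_t=-Gu_t,\qquad x_t=(u_t+p_t)/\ell,\qquad q_t=\alpha R^{2t}.$$

The delay acts on these sequences as multiplication by $w/R$. Since $1-G=-\eta\ell(w/R)/\chi_\mu(w/R)$, they satisfy the recursion, and $\|x_t\|=R^t\|x_0\|>0$. Moreover $\langle u_j,p_i\rangle=R^{i+j}\Gamma_{j-i}$. Thus (8) is precisely (6) with $k=j-i$. The inequalities with the minimizer hold because $0\le\alpha\le\Gamma_0$.

To start from rest, replace $x_t$ by $x_0$ for $t<0$, and redefine the gradients at times $0,\dots,m-1$ so that (1) holds. Keep the numbers $q_t$. Only inequalities involving one of these $m$ times can now fail. Their defects are uniformly bounded, because the data for $t\ge0$ are bounded.

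Let $e_t$ be the trajectory from rest at $1$ on $\lambda x^2/2$, with $\mu<\lambda<L$. It is a polynomial of degree exactly $t$ in $\lambda$. We can therefore choose $\lambda$ so that the $e_t$, $t\ge0$, are distinct and nonzero. Put $e_\star=0$. Since $e_t\to0$, the differences $|e_i-e_j|$ with $0\le i<m$ and $j\ne i$ are bounded away from zero.

Append a coordinate $Ke_t$ carrying the gradients and values of this quadratic. This adds

$$\tfrac12K^2(\lambda-\mu)(L-\lambda)(e_i-e_j)^2$$

to the slack of (8), so a large $K$ repairs every inequality.

For each $T$, the data up to time $T$ span a finite-dimensional space. Lemma A.1 gives a function on which the method, started from rest, has $\|x_T\|/\|x_0\|\ge cR^T$, with $c>0$ independent of $T$. This contradicts $\rho_{\rm wc}<R$. ∎

*Phase form.* Put $z=Re^{i\omega}$, $\Lambda=-z\chi_0(1/z)/\eta$ and

$$\vartheta(\omega)=\arg(L-\Lambda)-\arg(\Lambda-\mu).$$

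Then $-G(e^{-i\omega})=(L-\Lambda)/(\Lambda-\mu)$ has argument $\vartheta$. Given a distribution of $\omega$, let $\nu$ be the law of $e^{-i\omega}$ reweighted by $1/|G|$. Up to a common positive factor,

$$\Gamma_k=\mathbb E\cos(k\omega-\vartheta(\omega)). \tag{10}$$

**Proof of Lemma 4.5.** We have

$$\chi_\lambda(w)=(1-w)^2(1+aw)+dw(1-w)+\eta\lambda w.$$

Logarithmic differentiation of $\chi_\mu$ at $w=1$ gives $d=\eta\mu\big(1+\sum_iz_i/(1-z_i)\big)$. With Lemma A.3, this proves the bound on $d$. Next, $|a|=|z_1z_2z_3|<1$. The inequality $0<\chi_L(-1)=4(1-a)-2d-\eta L$ proves the bound on $\eta L$.

For the modes of $\chi_L$, expansion in elementary symmetric functions gives

$$0<\prod_{i<j}(1-z_iz_j)=d(1+a)+a\eta L.$$

Hence $\liminf a\ge0$.

Suppose that $a\to a_0\in[0,1)$ along a subsequence. Since $\eta L$ is bounded and $\eta\mu+|d|=o(\eta L)$, we can choose integers $K\to\infty$ such that $\omega=2\pi/K$ satisfies

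$$\eta\mu+|d|=o(\omega^2),\qquad\omega^2=o(\eta L).$$

At $R=1$,

$$\eta\Lambda=(2-2\cos\omega)(1+ae^{-i\omega})-d(1-e^{-i\omega}).$$

Its real part is $(1+a_0+o(1))\omega^2$ and its imaginary part is $-(a_0+o(1))\omega^3$. Thus $\vartheta=(\frac{a_0}{1+a_0}+o(1))\omega$, and eventually $|\vartheta|<\pi/K$. It follows that $\cos(k\omega-\vartheta)\le\cos\vartheta$ for every integer $k$.

By (10), the point mass at this frequency satisfies (6) with $\alpha=\Gamma_0$ and $\alpha'=0$. This is the roots-of-unity cycle of Goujaud et al. (2023), and it contradicts Lemma 4.4. ∎

### A.3 Convergence Proofs

**Lemma A.4.** Let $(A,y)$ be admissible and $\rho=1-\sqrt{y/(2\kappa)}$. Suppose that (3) holds with $N=(1-\rho w)\tilde A$, where $\tilde A$ has bounded degree and tends to $A$ as $\kappa\to\infty$. Then (7) holds for large $\kappa$, with $C$ independent of $\kappa$.

*Proof.* For large $\kappa$, $\tilde A$ is a filter. Define $\tilde D$ from it as in (4). Since $\eta\mu=(1-\rho)(1-\rho^2)\tilde A(\rho)$, we have $\eta L\to yA(1)$ and $\gamma=\bar\eta/\tilde A(1)\to y$. On the circle,

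$$\operatorname{Re}H=\operatorname{Re}\big[1-\rho w+\gamma(w\tilde D-\tfrac12)\big],$$

which converges uniformly to $\operatorname{Re}\Psi>0$. Lemma 4.3 applies, and $\|1/N\|_1\le\|1/\tilde A\|_1/(1-\rho)=O(\sqrt\kappa)$. ∎

**Proof of Theorem 4.6.** Under (5), $\chi_\mu(w/\rho)$ is divisible by $(1-w)(1-\rho w)$. As $\rho\to1$, we have $\beta\to1$ and $\eta\mu\to0$, so the quotient tends to $A_\tau$. For $\tau\ge3$, apply Lemmas 4.2(a,b) and A.4.

Let $\tau\le2$. The choice $\beta=0$ gives gradient descent, with rate $1-\Theta(1/\kappa)$. If $\kappa(1-\rho_{\rm wc})$ were unbounded, Lemma 4.5 would give a sequence with $d=1-\beta\to0$ and $a\to1$. This is impossible, since $a=0$ for $\tau=1$ and $a=\beta/2$ for $\tau=2$. ∎

**Proof of Theorem 4.7: construction.** Fix $0<c<c_\star$ and use (3) with

$$\varepsilon=c\kappa^{-3/5},\quad\rho=1-\varepsilon,\quad\sigma=(2\varepsilon)^{1/3},\quad a=1-2\sigma,\quad b=\rho^2,\quad N=(1-bw)(1+aw).$$

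Then $\bar\eta=(6+o(1))\kappa\varepsilon^2=(8\theta+o(1))\sigma$, where $\theta=(c/c_\star)^{5/3}<1$.

Let $w=e^{i\omega}\ne1$ and $V=1-\rho\cos\omega$. Expand $w(1-\rho w)/((1-w)N)$ in the fractions $\frac1{1-w}$, $\frac1{1-bw}$ and $\frac1{1+aw}$. The three coefficients sum to zero, and $\operatorname{Re}\frac1{1-sw}=\frac12+\frac{1-s^2}{2|1-sw|^2}$ for real $s$. This gives

$$\operatorname{Re}H=V+\frac{\bar\eta}{2(a+b)}\left[\frac{(\rho-b)(1+b)}{|1-bw|^2}-\frac{(a+\rho)(1-a)}{|1+aw|^2}\right].$$

For large $\kappa$, $|1-bw|^2\le4\varepsilon^2+2\rho(1-\cos\omega)\le2V$. Hence, uniformly in $\omega$,

$$\operatorname{Re}H\ge V+\frac{(\theta-o(1))\sigma^4}V-\frac{(8\theta+o(1))\sigma^2}{|1+aw|^2}.$$

If $1-\cos\omega\le\sigma$, then $|1+aw|^2=4-o(1)$. By AM–GM, the right side is at least $(2\sqrt\theta-2\theta-o(1))\sigma^2>0$.

On the range $\sigma\le1-\cos\omega\le2$, the product $V|1+aw|^2$ is concave in $\cos\omega$. Its endpoint values are $(4+o(1))\sigma$ and $(8+o(1))\sigma^2$. Since $\theta<1$, the term $V$ alone exceeds the negative term.

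Lemma 4.3 therefore applies. Both $\eta L$ and $\gamma$ have order $\sigma$. The coefficients of $1/N$ are $(b^{k+1}-(-a)^{k+1})/(a+b)$, so $\|1/N\|_1=O(1/\varepsilon)$. The prefactor is $O(\sqrt\sigma/\varepsilon)=O(\sqrt\kappa)$. ∎

**Proof of Theorem 4.7: optimality.** Fix $c>c_\star$, and put $\varepsilon=c\kappa^{-3/5}$ and $R=e^{-\varepsilon}$. Suppose that some tunings have $\rho_{\rm wc}<R$ along a sequence $\kappa\to\infty$. With $a,d$ as in Lemma 4.5, define

$$\sigma=\frac{1-a}{1+a}\to0,\qquad y=\frac{\eta L}{1+a}\le(4+o(1))\sigma,\qquad\delta=\frac d{1+a}.$$

*Step 1: constraints from quadratics.* The modes of $\chi_\mu$ have product $-a<0$, so one of them is real and negative. Hence $\eta\mu=\prod_i|1-z_i|\ge(1-R)^2$. Both $y$ and $\sigma$ are therefore at least a constant times $\kappa^{-1/5}$. Lemma 4.5 gives $|\delta|=O(y/(\kappa\varepsilon))$, so

$$\varepsilon+|\delta|=O(y\sigma^2). \tag{11}$$

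The inequality $\chi_\mu(1/R)>0$ gives $\delta\le(1+o(1))\varepsilon+y/(\kappa\varepsilon)$. On the other hand, AM–GM gives

$$\frac{y\sigma^2}8+2\varepsilon\ge(1-o(1))\,y\Big(\frac{\sigma^2}8+\frac\varepsilon{4\sigma}+\frac\varepsilon{4\sigma}\Big)\ge(3-o(1))\,y\Big(\frac{\varepsilon^2}{128}\Big)^{1/3}.$$

The last expression equals $\big((c/c_\star)^{5/3}-o(1)\big)\,y/(\kappa\varepsilon)$. Since $c>c_\star$, there is a fixed $b\in(0,1)$ such that eventually

$$\delta-3\varepsilon\le(1-b)\,y\sigma^2/8. \tag{12}$$

*Step 2: the phase.* Let $\omega_0=\sqrt{y\sigma/2}$ and $I=[\omega_0,(1+\theta)\omega_0]$, where the constant $\theta\in(0,1/3)$ is chosen below. Uniformly on $I$, Step 1 gives

$$\omega=O(\sigma),\qquad\varepsilon+|\delta|=O(\sigma\omega^2),\qquad\frac y{\kappa\omega^2}=O(\kappa^{-4/5})=o(\sigma\omega).$$

With $\zeta=-\varepsilon+i\omega$,

$$\frac{y\Lambda}L=-\zeta^2F(\zeta)-\delta(1-e^{-\zeta}),\qquad F(\zeta)=\frac{2\cosh\zeta-2}{\zeta^2}\cdot\frac{1+ae^{-\zeta}}{1+a}.$$

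The function $\log F$ is analytic and bounded near $0$, uniformly in $a\in[0,1]$. Its Taylor coefficients are real, and the linear one is $-(1-\sigma)/2$. Hence

$$\arg F=-\tfrac{1-\sigma}2\,\omega+O(\varepsilon\omega+\omega^3)=-\tfrac{1-\sigma}2\,\omega+o(\sigma\omega).$$

Furthermore,

$$\frac yL(\Lambda-\mu)=(\omega+i\varepsilon)^2F(\zeta)\Big(1-\frac{i\delta}\omega+o(\sigma\omega)\Big),$$

so $\arg(\Lambda-\mu)=-\frac{1-\sigma}2\omega+\frac{2\varepsilon-\delta}\omega+o(\sigma\omega)$.

In particular, $\Lambda/L=O(\sigma)$ and $\operatorname{Im}\Lambda/L=-(1+o(1))\omega^3/(2y)$. Thus $\arg(L-\Lambda)=\omega^3/(2y)+o(\sigma\omega)$. Altogether,

$$\vartheta=\frac\omega2+\frac1\omega\Big[\frac{\omega^4}{2y}-\frac{\sigma\omega^2}2+\delta-2\varepsilon+o(y\sigma^2)\Big].$$

On $I$, the first two terms in the bracket sum to at most $-(1-9\theta^2)y\sigma^2/8$. By (12), the bracket is at most $\varepsilon-(b-9\theta^2-o(1))y\sigma^2/8$. By (11), we can fix $\theta$ so small that eventually

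$$\vartheta\le\frac\omega2+\frac{(1-3\theta)\varepsilon}\omega,\qquad\vartheta=\big(\tfrac12+o(1)\big)\omega\qquad\text{on }I. \tag{13}$$

*Step 3: the obstruction.* We spread the frequencies, as Pasechnyuk-Vilensky and Takáč (2026b) do for the heavy-ball flow. Take $\omega$ uniform on $I$, $\alpha=(1-\theta)\Gamma_0$ and $\alpha'=\theta\Gamma_0$. By (10), condition (6) becomes

$$\mathbb E\cos(k\omega-\vartheta)\le W_k\,\mathbb E\cos\vartheta,\qquad W_k=(1-\theta)e^{k\varepsilon}+\theta e^{-k\varepsilon}. \tag{14}$$

Note that $W_k\ge\max\{\theta,\,1+(1-2\theta)k\varepsilon\}$ and that $\cos\vartheta\to1$ uniformly on $I$. We check (14) for large $\kappa$ in three cases.

For $k=1$, (13) gives

$$\cos(\omega-\vartheta)-\cos\vartheta=2\sin\tfrac\omega2\,\sin(\vartheta-\tfrac\omega2)\le(1-3\theta)\varepsilon\le(W_1-1)\cos\vartheta.$$

For $k\notin\{0,1\}$ with $|k|\omega_0\le1$, use

$$\cos\vartheta-\cos(k\omega-\vartheta)=2\sin\tfrac{k\omega}2\,\sin(\tfrac{k\omega}2-\vartheta).$$

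Both arguments have the sign of $k$ and modulus between $|k|\omega/5$ and $1$. The right side is at least a constant times $k^2\omega^2$, which exceeds $|k|\varepsilon$. Since $W_k\ge1-|k|\varepsilon$, (14) follows.

For $|k|\omega_0>1$, the left side of (14) is at most $|\sin s/s|+o(1)$, where $s=k\theta\omega_0/2$ and the error is uniform in $k$. Since $|s|\ge\theta/2$, this is at most $1-b'+o(1)$ for some $b'>0$ depending only on $\theta$. This proves (14) when $|k|\varepsilon\le b'/2$. For the remaining $k$, we have $|s|\ge b'\theta\omega_0/(4\varepsilon)\to\infty$. The left side is then $o(1)$, whereas $W_k\ge\theta$.

Thus (6) holds, contradicting Lemma 4.4. ∎

**Proof of Theorem 4.8.** The bound $1/\sqrt2$ follows from Theorem 4.6. For large $m$, apply Lemma A.4 to the pair in Lemma 4.2(c), with $\tilde A=A$. This uses $m$ momentum terms and gives the constant $\sqrt{y/2}\ge1-3m3^{-m}$. Enlarging $C_1$ covers the remaining $m$.

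For the last inequality, fix $m$ and a number $\xi>0$ with $m\xi$ below a small absolute constant. Define $R<1$ by $\kappa(1-R)^2=1-\xi$. Suppose that some tunings have $\rho_{\rm wc}<R$ along a sequence $\kappa\to\infty$. It suffices to show that $\xi$ is at least an absolute constant times $3^{-m}/m$. All implied constants below are absolute.

*Step 1: separation.* The triples $(\nu,\alpha,\alpha')$ with $\alpha,\alpha'\ge0$ and $\alpha+\alpha'\le\Gamma_0$ form a weakly compact set. By Lemma 4.4, some finite part $|k|\le n$ of (6) is already infeasible.

Let $e_k$ denote the coordinate vectors. The compact convex set of attainable vectors $(\Gamma_k)_{|k|\le n}$ is then disjoint from the cone generated by $(R^k)_k$, $(R^{-k})_k$, $e_0$ and the $-e_k$ with $k\ne0$. Strict separation gives a functional $\pi_0\Gamma_0-\sum_{k\ne0}\pi_k\Gamma_k$ that is nonnegative on the cone and negative on that set.

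Testing the generators gives $\pi_k\ge0$ and $\sum_{k\ne0}\pi_kR^{\pm k}\le\pi_0$. In particular $\pi_0>0$, and we normalize $\pi_0=1$. The Laurent polynomial $M(w)=1-\sum_{k\ne0}\pi_kw^k$ satisfies

$$\operatorname{Re}(MG)>0\ \text{ on the circle},\qquad M(R^{\pm1})\ge0.$$

Since $R^k+R^{-k}>2$ for $k\ne0$, we have $M(1)>0$. By concavity in $\log w$, $M$ is positive on $(R,1/R)$.

*Step 2: factorization.* We use the Wiener–Hopf factorization for random walks (Feller, 1971, §XVIII.3). For finitely many $\pi_k\ge0$ of total mass below $1$, it gives

$$M(w)=M_0\,(1-\phi_+(w))(1-\phi_-(1/w)).$$

Here $M_0>0$, and $\phi_\pm$ are polynomials with nonnegative coefficients, $\phi_\pm(0)=0$ and $\phi_\pm(1)<1$. They are the generating functions of the strict ladder heights of the killed walk.

Positivity of $M$ on $[1,1/R)$ implies $\phi_+(1/R)\le1$. Thus $\phi_+=\sum_{j\ge1}b_j(Rw)^j$ with $b_j\ge0$ and $\sum_jb_j\le1$, and

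$$1-\phi_+(R)\ge(1-R^2)\big(1+(1-b_1)R^2\big).$$

Let $P=G(1-\phi_+)/(1-\phi_-)$. It is analytic on the closed disc, with $P(0)=1$. On the circle $MG=M_0|1-\phi_-|^2P$, so $\operatorname{Re}P>0$. By the Herglotz representation, $P(w)=\int\frac{1+wv}{1-wv}\,d\varpi(v)$ for a probability measure $\varpi$ on the circle. Since $G(R)=\kappa$,

$$1\ge\int\frac{(1-R)^2}{|1-Rv|^2}\,d\varpi(v)=\frac{1-R}{1+R}P(R)\ge(1-\xi)\,\frac{1+(1-b_1)R^2}{1-\phi_-(R)}. \tag{15}$$

*Step 3: polynomial growth.* Inequality (15) gives $\phi_-(R)\le\xi$ and $1-b_1=O(\xi)$. Its integrand is at most $1$ and tends to zero uniformly outside each neighborhood of $v=1$. Each such neighborhood therefore has $\varpi$-mass at least $1-\xi-o(1)$.

Put $r=1-1/m$. On $|w|=r$, for large $\kappa$,

$$\phi_+=w+O(\xi),\qquad\phi_-=O(\xi),\qquad P=\frac{1+w}{1-w}+O(m\xi).$$

Since $|1-w|\ge1/m$ there, it follows that $(1-w)^2G=1+w+O(m\xi)$.

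Now $G=1+w/Q$, where $Q=R\chi_\mu(w/R)/(\eta\ell)$ is a polynomial of degree at most $m+1$. Hence $(1-w)^2/Q=3-w+O(m\xi)$ on $|w|=r$. As $m\xi$ is small, $|Q|\le4$ there, and

$$U(w):=(3-w)Q(w)-(1-w)^2=O(m\xi)\qquad\text{on }|w|=r.$$

The polynomial $U$ has degree at most $m+2$, and $U(3)=-4$. The maximum principle for $U(w)/w^{m+2}$ on $|w|\ge r$ gives

$$4\le(3/r)^{m+2}\,O(m\xi)=O(m3^m\xi).\qquad∎$$

**Proof of Theorem 4.9.** The argument adapts the energy of Su et al. (2016) to the filtered iterates. Rescale so that $L=1$. Write $A=A_\tau=\sum_kA_kw^k$, $M=A(1)$ and $y=1/M$. Let $n_t=t+t_0$ with $t_0\ge3M$, and $v_t=x_t-x_{t-1}$. Put $\hat g_t=n_tg_t$ for $t\ge0$ and $\hat g_t=0$ for $t<0$. Constants $C$ depend only on $\tau$, and not on the choice of $t_0$.

*Step 1: an auxiliary sequence.* Since $1-S=(1-w)A$, multiplying (2) by $n_t$ gives

$$n_t\big[(Av)_{t+1}-(Av)_t\big]+3M(Sv)_{t+1}=-\hat g_t.$$

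Define

$$M\zeta_t=n_t(Av)_t-(Ax)_t+3M(Sx)_t. \tag{16}$$

Then $\zeta_{t+1}=\zeta_t-y\hat g_t$, and $\zeta_t=2x_0$ for $t\le0$. Let $B_T=\max_{t\le T}\|\zeta_t\|$.

Because $Av=x-Sx$, equation (16) can be rewritten as

$$(n_t-1)x_t=2M\,\frac{\zeta_t}2+\sum_{k\ge1}A_kx_{t-k}+(n_t-3M)(Sx)_t.$$

For $t\ge0$, this expresses $x_t$ as a convex combination of $\zeta_t/2$ and earlier iterates. Hence $\|x_t\|\le B_T/2$ for $t\le T$, and (16) gives $n_t\|(Av)_t\|\le3MB_T$ for $1\le t\le T$. Since $\|1/A\|_1<\infty$,

$$\sum_{t\le T}\|v_t\|^2\le CB_T^2/t_0. \tag{17}$$

*Step 2: the energy inequality.* Let $r_t=2x_t+(n_t-1)v_t$. Then

$$M\zeta-Ar=3(MS-A)x+\sum_k(k+1)A_kw^kv.$$

The polynomial $MS-A$ vanishes at $w=1$. The right side is therefore $K(w)v$ for a polynomial $K$ depending only on $\tau$. Using $E=1+(1-w)D$, we obtain

$$r=\zeta-ywD\hat g-A^{-1}Kv.$$

We also have $\langle\hat g_t,\zeta_t\rangle=\frac1{2y}(\|\zeta_t\|^2-\|\zeta_{t+1}\|^2)+\frac y2\|\hat g_t\|^2$. Consequently,

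$$\Sigma_T:=\sum_{t=0}^T\langle\hat g_t,r_t-\hat g_t+\hat g_{t-1}\rangle=\frac{\|\zeta_0\|^2-\|\zeta_{T+1}\|^2}{2y}-\sum_{t=0}^T\langle\hat g_t,(\Psi\hat g+A^{-1}Kv)_t\rangle.$$

For $t\ge1$, by (8) with $\mu=0$, the summand on the left is

$$n_t\langle g_t,\,2p_t+(n_t-1)(p_t-p_{t-1})\rangle+n_t\|g_t\|^2\ \ge\ n_tn_{t+1}q_t-n_{t-1}n_tq_{t-1}.$$

The summand at $t=0$ is at least $-t_0^2\|x_0\|^2$, and $n_0n_1q_0\le t_0^2\|x_0\|^2$. Therefore $\Sigma_T\ge n_T^2q_T-2t_0^2\|x_0\|^2$.

Lemma 4.2(a) gives $\operatorname{Re}\Psi\ge\psi>0$ on the circle, with $\psi$ depending only on $\tau$. Apply Lemma A.2 to the term with $\Psi$, and Young's inequality with (17) to the term with $K$. This yields

$$n_T^2q_T+\frac\psi2\sum_{t=0}^T\|\hat g_t\|^2+\frac{\|\zeta_{T+1}\|^2}{2y}\le\Big(2t_0^2+\frac2y\Big)\|x_0\|^2+\frac{CB_T^2}{t_0}. \tag{18}$$

*Step 3: conclusion.* Fix $t_0\ge\max\{3M,4Cy\}$. Since $q_T\ge0$, (18) implies

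$$\|\zeta_{T+1}\|^2\le4(yt_0^2+1)\|x_0\|^2+\tfrac12B_T^2.$$

By induction, $B_T^2\le8(yt_0^2+1)\|x_0\|^2$ for all $T$. Substituting into (18) bounds both $n_T^2q_T$ and $n_T^2\|g_T\|^2$ by a constant times $\|x_0\|^2$. The theorem follows from $f(x_T)=q_T+\frac12\|g_T\|^2$. ∎
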